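# Quantum interior-point methods for Second-Order Cone Programming at the cost of a single tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a second-order cone program (SOCP) of dimension $n$ with $r$ cones, known quantum interior-point methods perform about $\sqrt r$ iterations and read an $n$-dimensional vector in each, for about $n\sqrt r$ calls to a quantum linear system solver. We ask whether these two factors have to be multiplied, and show that the answer depends on which central path is followed. For cones of dimensions $n_1,\dots,n_r$, following the standard path takes $\widetilde\Theta\big((r\sum_i n_i^2)^{1/2}\big)$ calls in the worst case. This is $\widetilde\Theta(n\sqrt r)$ whenever one cone contains a constant fraction of the variables. If each cone is instead weighted according to its dimension, then $\widetilde O(n\log(1/\epsilon))$ calls suffice for the entire run, and $\widetilde\Omega(n)$ are necessary.

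The same method lowers the number of calls from $\widetilde O(n^{1.5})$ to $\widetilde O(n)$ for linear programs and support vector machines, and from $\widetilde O(d^{2.5})$ to $\widetilde O(d^2)$ for semidefinite programs of order $d$.

## 1 Introduction

Interior-point methods (IPMs) reduce a conic program to a sequence of linear systems. For an SOCP with $r$ cones, $O(\sqrt r\log(1/\epsilon))$ systems suffice, whatever the dimensions of the cones [1, 2]. Quantum IPMs, introduced in [3], hand these systems to a quantum solver and recover the solutions by tomography. For SOCP this was first proposed by Kerenidis, Prakash and Szilágyi [4], with the running time
$$\widetilde O\Big(n\sqrt r\,\frac{\zeta\kappa}{\delta^2}\log(1/\epsilon)\Big).\tag{1}$$
Here $\zeta\kappa$, a block-encoding parameter times a condition number, is the cost of one solver call, and $\delta$ is the tomography precision.

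As noted in [4], the factor $n\sqrt r$ arises from multiplying the iteration count by the cost of tomography. Later work has improved the dependence on precision and conditioning, but this factor remains [5, 6]. Tomography itself cannot be made sublinear in $n$ [7]. However, consecutive iterates are far from independent, and it is not clear that $\sqrt r$ of them contain $\sqrt r$ times the information of one. In this paper we determine how much has to be read out over the whole path. The question is especially natural for SOCP, where $n$ and $r$ are separate parameters.

### 1.1 Our results and techniques

The table gives the number of solver calls needed to reduce the duality gap by a fixed constant factor.

| Problem | Previous | Standard path | Dimension-weighted path |
|---|---|---|---|
| SOCP | $\widetilde O(n\sqrt r)$ | $\widetilde\Theta\big(\sqrt{r\sum_i n_i^2}\big)$ | $\widetilde\Theta(n)$ |
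| LP | $\widetilde O(n^{1.5})$ | $\widetilde\Theta(n)$ | same path |
| SDP of order $d$ | $\widetilde O(d^{2.5})$ | $\widetilde O(d^2)$ | same path |

In the QRAM model, our SOCP algorithm runs in time
$$\widetilde O\big(n\,\zeta\kappa+n\sqrt r+\mathrm{nnz}\big),\tag{2}$$
where $\mathrm{nnz}$ is the size of the stored input and $\zeta\kappa$ refers to our Newton matrices. The precision $\delta$ of the classical output enters only logarithmically.

The algorithm has three ingredients.

1. It stores only a scaling point, which implicitly determines an exactly feasible solution. We show that this point can be steered using estimates of the Newton direction that are accurate only in the spectral norm.
2. It estimates differences between Newton directions. A difference of norm $R$ requires a number of samples proportional to $R^2$, and amplitude amplification prepares each sample at a cost proportional to $1/R$. The cost is thus linear in $R$, so all dyadic time scales contribute equally.
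3. It weights the cones so that measurement noise has about the same spectral norm in each of them.

To show that the weights are needed, we construct an SOCP in which the small cones act as a clock. As the duality gap falls by a constant factor, the clock drives a large cone through about $\sqrt r$ arbitrary directions.

The lower bounds concern algorithms that access the instance through solver calls. They are not time lower bounds for algorithms that read the input classically. Also, (2) retains a condition number, which can grow like $1/\epsilon$.

### 1.2 Related work

The closest result is the SOCP algorithm of Augustino et al. [6]. It addresses the loss of feasibility in the analysis of [4], and has the stated complexity $\widetilde O(\sqrt r(n\kappa_A^2+n^2))$, where $\kappa_A$ is the condition number of the constraint matrix. We save a factor $\sqrt r$ in solver calls and replace the classical term $\sqrt r\,n^2$ by $n\sqrt r+\mathrm{nnz}$. Their bound is polylogarithmic in $1/\epsilon$, so we do not claim a better running time for very small $\epsilon$.

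For LP, the method of [8] uses $\widetilde O(n^{1.5})$ calls. The SDP methods of [3, 9, 10] read $\Omega(d^2)$ numbers in each of about $\sqrt d$ iterations. Algorithms for tall LPs [11], multiplicative weights [12] and Hamiltonian simulation of the central path [13] work in other regimes or models.

Several of our tools are borrowed. The Newton direction at a single scaling point is Permenter's [14]. Steering by a soft-max potential under $\ell_\infty$ errors is due to Lee and Sidford [15] and underlies the robust IPMs of [16, 17]. Block weights appear in that setting in [18], and dyadic update schedules in [19]. Estimating slowly varying sequences through their differences is studied in [20, 21]. We use Dalzell's kernel formulation of linear systems [22], and iterative refinement [23] for the final output. To our knowledge, neither the amortization of tomography along a central path nor the separation between the two paths was known.

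## 2 Preliminaries

### 2.1 Second-order cone programming

We write $|\cdot|$ for the Euclidean norm. Let $\mathcal L=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_r}$, where $\mathcal L^k=\{(x_0;\tilde x)\in\mathbb R^k:|\tilde x|\le x_0\}$, and let $n=\sum_i n_i$. For $A$ of full row rank, we consider the pair
$$\min\{c^\top x: Ax=b,\ x\in\mathcal L\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\in\mathcal L\}.$$
A feasible pair $(x,s)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal L$. The notation $x\preceq x'$ means $x'-x\in\mathcal L$.

### 2.2 Euclidean Jordan algebras

We recall some facts from [1]. On one block, the Jordan product is $x\circ y=\operatorname{Arw}(x)y=(x^\top y;\,x_0\tilde y+y_0\tilde x)$, with identity $e=(1;0)$. The eigenvalues of $x$ are $\lambda_{1,2}=x_0\pm|\tilde x|$, and scalar functions act on $x$ through its spectral decomposition. These notions extend blockwise. The spectral norm $\|x\|_\infty$ is the largest absolute eigenvalue over all blocks, and equals the operator norm of $\operatorname{Arw}(x)$.

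Let $Q_x=2\operatorname{Arw}(x)^2-\operatorname{Arw}(x^2)$, and let $T_p=Q_p^{1/2}$ for $p\in\operatorname{int}\mathcal L$. The matrix $T_p$ is positive definite and block diagonal, and the eigenvalues of each block lie in $\{\lambda_1,\lambda_2,\sqrt{\lambda_1\lambda_2}\}$. It maps $\mathcal L$ onto itself and satisfies
$$T_pe=p,\qquad (T_px)^{-1}=T_p^{-1}x^{-1},\qquad Q_{T_px}=T_pQ_xT_p.$$

Given weights $w_i\ge2$, define
$$D=\bigoplus_i w_iI_{n_i},\qquad W=\sum_i w_i,\qquad \langle x,y\rangle=x^\top Dy,\qquad \|x\|=\langle x,x\rangle^{1/2}.$$
Then $\langle e,f(x)\rangle$ is the sum of $f$ over all eigenvalues of $x$, with those of block $i$ weighted by $w_i/2\ge1$. Also, $\|f(x)\|^2=\langle e,f^2(x)\rangle$.

**Claim 1 (Algebraic properties).**

1. $\|x\|_\infty\le\|x\|\le\sqrt W\|x\|_\infty$ and $\|x\circ y\|\le\|x\|_\infty\|y\|$.
2. The gradient of $\langle e,\cosh x\rangle$ with respect to $\langle\cdot,\cdot\rangle$ is $\sinh x$.
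3. If $\|x-x'\|_\infty\le t$, then $\|\sinh x-\sinh x'\|\le(\exp(t)-1)\|\cosh x\|$.

*Proof.* Part 1 follows from the facts above. The Jacobian $J_f(x)$ of $x\mapsto f(x)$ is symmetric, sends $e$ to $f'(x)$, and has the divided differences $f[\lambda_a,\lambda_b]$ as its eigenvalues [24]. This gives part 2.

In the same eigenbasis, $\operatorname{Arw}(\cosh x)$ has eigenvalues $(\cosh\lambda_a+\cosh\lambda_b)/2$. For $f\in\{\sinh,\cosh\}$ these dominate $|f[\lambda_a,\lambda_b]|$, because $|f'|\le\cosh$ and $\cosh$ is convex. Hence
$$\|J_f(x)y\|\le\|\cosh x\circ y\|\le\|y\|_\infty\|\cosh x\|.$$
Along $x_\tau=x+\tau(x'-x)$, the case $f=\cosh$ gives $\|\cosh x_\tau\|\le\exp(t\tau)\|\cosh x\|$. Integrating the case $f=\sinh$ proves part 3. ∎

**Claim 2 (Derivative of the scaling).** Let $p(\tau)$ be a smooth curve in $\operatorname{int}\mathcal L$, and put $G=T_p$, $u=G^{-1}\dot p$ and $E=G^{-1}\dot G$. Then $Ee=E^\top e=u$, and for every $z$,
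$$\max\{\|Ez\|,\|E^\top z\|\}\le5\|u\|\,\|z\|_\infty .$$

*Proof.* Differentiating $Ge=p$ gives $Ee=u$. The derivative of $Q_x$ at $e$ in direction $u$ is $2\operatorname{Arw}(u)$. The identity $Q_{Gx}=GQ_xG$ therefore gives
$$\dot GG+G\dot G=2G\operatorname{Arw}(u)G.$$
Thus $E+E^\top=2\operatorname{Arw}(u)$, and $E^\top e=u$.

Let $g_a$ and $P_a$ be the at most three eigenvalues and eigenprojections of block $i$ of $G$. Solving the displayed equation yields
$$E_i=\operatorname{Arw}(u_i)+\sum_{a\ne b}\frac{g_b-g_a}{g_a+g_b}\,P_a\operatorname{Arw}(u_i)P_b .$$
The sum is a block matrix of order at most three, with zero diagonal and blocks of norm at most $\|u_i\|_\infty$. So $E_i$ has operator norm at most $3\|u_i\|_\infty\le5|u_i|$. Since $|z_i|\le\|z\|_\infty$, taking the weighted sum of squares over the blocks proves the claim. ∎

### 2.3 Interior-point methods

The *$w$-central path* consists of the strictly feasible pairs with $s=\mu Dx^{-1}$ for some $\mu>0$. Equal weights give the standard path. The *dimension weights* are
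$$w_i=2+2rn_i/n,\qquad\text{for which } W=4r.\tag{3}$$
We assume that a pair $(x^0,s^0)$ on the path, with parameter $\mu_0$, is given. A self-dual embedding provides such a pair for any weights, since it can be built around any interior pair, including $(e,De)$ [25].

**Definition.** An algorithm *follows the path from $\mu_0$ to $\epsilon$* if it outputs classical vectors $p^0,\dots,p^N$ with the following property. There are parameters $\mu_0\ge\dots\ge\mu_N$ with $\mu_N\le\epsilon$, and strictly feasible pairs $(x^t,s^t)$ starting at the given one, such that
$$\tfrac12\mu_tD(x^t)^{-1}\preceq s^t\preceq2\mu_tD(x^t)^{-1},\qquad \tfrac12x^t\preceq x^{t+1}\preceq2x^t,\qquad 0.99\,x^t\preceq p^t\preceq1.01\,x^t.$$

These tolerances on centrality, step length and readout are all looser than those in [4].

For $p\in\operatorname{int}\mathcal L$ and $\mu>0$, the *Newton direction* $v=v(p,\mu)$ is defined as in [14], by requiring that
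$$x=T_p(e+v),\qquad s=\mu DT_p^{-1}(e-v)\tag{4}$$
satisfy $Ax=b$ and $s-c\in\operatorname{range}A^\top$. The subspaces
$$V=T_p^{-1}\ker A,\qquad V^\perp=D^{-1}T_p\operatorname{range}A^\top$$
are orthogonal complements for $\langle\cdot,\cdot\rangle$. The two conditions fix the components of $v$ in $V^\perp$ and in $V$. So $v$ exists, is unique and depends smoothly on $(p,\mu)$. Note that $v(x^0,\mu_0)=0$.

### 2.4 Quantum linear algebra

A *call* applies a unitary to a register of $O(\log n)$ qubits. The unitary may depend arbitrarily on the instance and on a classical request. This covers the preparation of the solution state of any linear system of size $\operatorname{poly}(n)$, together with its inverse and controlled versions. When we count calls, the algorithm is given only the cone, the weights, $\mu_0$ and $(x^0,s^0)$.

A *Newton call* applies a unitary preparing the state
$$|\psi(p,\mu)\rangle=\frac{(D^{1/2}v;\ \sqrt W)}{\sqrt{\|v\|^2+W}},\qquad v=v(p,\mu),\tag{5}$$
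or its inverse, possibly controlled. Section 4.4 implements it with one quantum linear system solve.

We say that a unitary *encodes* a vector $a$ if it prepares $|0\rangle\sum_ja_j|j\rangle+|\!\perp\rangle$, where $|\!\perp\rangle$ has no component with flag $0$. A block encoding of $M$ with normalization $\alpha$ is a unitary whose top-left block is $M/\alpha$.

**Proposition 1** (parts 1–3 from [26], part 4 from [3, 7]).

1. Given an encoding of $a$ and $\Gamma>1$ with $\Gamma|a|\le1/2$, one can encode $(1+\varepsilon')\Gamma a$, for some $|\varepsilon'|\le\varepsilon$, with $O(\Gamma\log(\Gamma/\varepsilon))$ uses.
2. If $|a|\ge1/3$, one can prepare $a/|a|$, including its phase, to error $\varepsilon$ with $O(\log(1/\varepsilon))$ uses.
3. If the nonzero singular values of $M$ are at least $\sigma$, the projector onto $\ker M$ can be block-encoded to error $\varepsilon$ with $O((\alpha/\sigma)\log(1/\varepsilon))$ uses of the block encoding of $M$.
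4. A real unit vector of dimension $O(n)$ can be estimated to Euclidean error $0.1$, with high probability, from $\widetilde O(n)$ controlled preparations.

## 3 A quantum interior-point method

We fix the parameters
$$\ell=\ln(4W),\qquad \beta=200\ell^2,\qquad \eta=\frac\ell\beta,\qquad h=\frac1{40\beta},\qquad \theta=\frac h{10\sqrt W}.$$
Write $v^t=v(p^t,\mu_t)$. The first $n$ amplitudes of (5) at iteration $t$ are $D^{1/2}z^t/\sqrt W$, where
$$z^t=v^t\big/\sqrt{1+\|v^t\|^2/W}.$$

> **Algorithm 1.** Let $N=\lceil\theta^{-1}\ln(\mu_0/\epsilon)\rceil$, $J=\lceil\log_2(N+1)\rceil$, $p^0=x^0$ and $\bar z^0=0$. For $t=0,\dots,N-1$:
>
> 1. If $t>0$, let $2^k$ be the largest power of two dividing $t$, and let $t'=t-2^k$. Estimate $z^t-z^{t'}$ to spectral error $h/J$, using Lemma 3 with $R=2^{k+1}h$. Add the estimate to $\bar z^{t'}$ to obtain $\bar z^t$.
> 2. Set $u=h\sinh(\beta\bar z^t)/\|\sinh(\beta\bar z^t)\|$, or $u=0$ if $\bar z^t=0$.
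> 3. Set $p^{t+1}=T_{p^t}(e+u)$ and $\mu_{t+1}=\mu_t\exp(-\theta)$.

The points $p^t$ need not satisfy the linear constraints. The pairs (4) satisfy them exactly, so tomography errors do not accumulate as infeasibility.

**Theorem 1 (Per-iteration correctness, informal).** If a soft maximum of the eigenvalues of the Newton direction is small, and the direction is known to spectral error $2h$, then one iteration keeps the soft maximum small and moves the direction by at most $2h$ in the norm $\|\cdot\|$.

The bound on the movement is what makes the differences in step 1 cheap to estimate. It leads to our main results, in which we assume $\epsilon\le\mu_0/2$.

**Theorem 2 (Number of calls).** The following hold with high probability, where $\widetilde O$ hides factors polylogarithmic in $n$ and $\log(\mu_0/\epsilon)$.

1. With the dimension weights, Algorithm 1 follows the path from $\mu_0$ to $\epsilon$ in $\widetilde O(\sqrt r\log(\mu_0/\epsilon))$ iterations, using $\widetilde O(n\log(\mu_0/\epsilon))$ Newton calls in total.
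2. The standard path can be followed with $\widetilde O\big((r\sum_in_i^2)^{1/2}\log(\mu_0/\epsilon)\big)$ calls.

**Theorem 3 (Running time).** Suppose that the input is stored in QRAM, and use the dimension weights. Let $\zeta\kappa$ be a known bound on $\alpha/\sigma_{\min}(M)$ for the Newton matrices $M$ of Section 4.4. In time (2), with high probability, one obtains classical $\bar x,\bar s\in\operatorname{int}\mathcal L$ with $\frac1r\bar x^\top\bar s\le4\epsilon$, within Euclidean distance $\delta$ of a strictly feasible pair. Here $\widetilde O$ hides factors polylogarithmic in $n$, $\zeta\kappa$, $\mu_0/\epsilon$, $1/\delta$ and the sizes of the iterates.

**Theorem 4 (Lower bounds).** Fix any dimensions $n_1,\dots,n_r$ and any weights. Suppose that an algorithm follows the path from $\mu_0$ to $\mu_0/12$ on every instance, with probability at least $2/3$, using $q$ calls.

1. Then $q=\Omega(n/\log n)$, even if only $p^N$ has to be reported.
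2. If the weights are equal, then $q=\Omega\big((r\sum_in_i^2)^{1/2}/\log^2n\big)$.

## 4 Technical results

### 4.1 Central path

We measure centrality by $\Phi(v)=\langle e,\cosh\beta v\rangle$, so that $\Phi(0)=W$.

**Lemma 1.** If $\Phi(v)\le2W$, then $\|v\|_\infty\le\eta\le1/400$. The pair (4) is then strictly feasible, and
$$(1-\eta)p\preceq x\preceq(1+\eta)p,\qquad (1-\eta^2)\mu Dx^{-1}\preceq s\preceq\mu Dx^{-1},\qquad x^\top s\le\mu W.$$

*Proof.* We have $\frac12\exp(\beta\|v\|_\infty)\le\Phi(v)\le 2W$, which bounds $\|v\|_\infty$. Now apply $T_p$ to $(1-\eta)e\preceq e+v\preceq(1+\eta)e$, and apply $\mu DT_p^{-1}$ to
$$(1-\eta^2)(e+v)^{-1}\preceq e-v\preceq(e+v)^{-1}.$$
Finally, $x^\top s=\mu\langle e+v,e-v\rangle=\mu(W-\|v\|^2)$. ∎

### 4.2 A single quantum IPM iteration

For $\|u\|\le h$ and $\tau\in[0,1]$, we interpolate a step by
$$p(\tau)=T_p(e+\tau u),\qquad \mu(\tau)=\mu\exp(-\theta\tau),\qquad v(\tau)=v(p(\tau),\mu(\tau)).$$

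**Lemma 2.** Whenever $\|v(\tau)\|_\infty\le1/100$, we have $\|\dot v(\tau)+u\|\le h/4$.

*Proof.* Let $G$, $E$ and $u(\tau)=G^{-1}\dot p$ be as in Claim 2, so that $u(0)=u$. Since $\dot p$ is constant, $\dot u(\tau)=-Eu(\tau)$, and therefore $\|\dot u(\tau)\|\le5\|u(\tau)\|^2$. As $h\le10^{-3}$, it follows that $\|u(\tau)\|\le1.01h$ and $\|u(\tau)-u\|\le0.01h$.

Differentiate (4). Since $\dot x\in\ker A$ and $\dot s\in\operatorname{range}A^\top$, Claim 2 gives
$$\begin{aligned}G^{-1}\dot x&=\dot v+u(\tau)+Ev\ \in V,\\ -\mu^{-1}D^{-1}G\dot s&=\dot v+u(\tau)-E^\top v+\theta(e-v)\ \in V^\perp.\end{aligned}$$
Thus the $V^\perp$-component of $\dot v+u(\tau)$ is that of $-Ev$, and its $V$-component is that of $E^\top v-\theta(e-v)$. Hence
$$\|\dot v+u(\tau)\|\le10\|u(\tau)\|\,\|v\|_\infty+1.01\,\theta\sqrt W\le0.202h.$$
Adding $\|u(\tau)-u\|$ proves the lemma. ∎

**Theorem 1 (Per-iteration correctness, formal).** Suppose that $\Phi(v^t)<2W$ and $\|\bar z^t-v^t\|_\infty\le2h$. Then $\Phi(v^{t+1})<2W$ and $\|v^{t+1}-v^t\|\le2h$.

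*Proof.* Suppose that $\Phi(v(\tau))$ reaches $2W$ for the first time at $\tau^*\le1$, and write $v=v(\tau^*)$. By Lemmas 1 and 2, $\|\dot v\|\le5h/4$ on $[0,\tau^*]$. So $\|v-\bar z^t\|_\infty\le4h=1/(10\beta)$.

Put $a=\sinh\beta v$ and $\bar a=\sinh\beta\bar z^t$. By Cauchy–Schwarz, $\|\cosh\beta v\|\ge\Phi(v)/\sqrt W=2\sqrt W$. Therefore
$$\|a\|^2=\|\cosh\beta v\|^2-W\ge\tfrac34\|\cosh\beta v\|^2 .$$
Claim 1 now gives
$$\|a-\bar a\|\le(\exp(0.1)-1)\tfrac2{\sqrt3}\|a\|\le\|a\|/8.$$
In particular $\bar a\ne0$, and $\langle a,u\rangle\ge h(\|\bar a\|-\|a-\bar a\|)\ge\frac34h\|a\|$. By Lemma 2, at $\tau^*$ we have
$$\frac{d}{d\tau}\Phi=\beta\langle a,\dot v\rangle\le\beta\Big(-\tfrac34h\|a\|+\tfrac14h\|a\|\Big)<0 .$$
This is impossible at a point where $\Phi$ first reaches $2W$ from below. Hence $\Phi<2W$ and $\|\dot v\|\le5h/4$ on all of $[0,1]$. ∎

### 4.3 Tomography of differences

Let $\rho=\max\{1,\max_in_i/w_i\}$.

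**Lemma 3.** Suppose that two unitaries prepare states whose first $n$ amplitudes are the real vectors $D^{1/2}z/\sqrt W$ and $D^{1/2}z'/\sqrt W$. Let $R\ge\|z-z'\|$ be known, and let $0<\xi\le\min\{R,1\}$. With probability $1-\gamma$, one can estimate $z-z'$ to spectral error $\xi$ using
$$O\big(\rho\sqrt W\,R\,\xi^{-2}\log(n/\gamma)\log(W/\xi)\big)$$
calls. The additional time is $\widetilde O(1)$ per call, plus $\widetilde O(n)$.

*Proof.* A linear combination of the two unitaries encodes $D^{1/2}(z-z')/(2\sqrt W)$. Let $R'=\min\{R,\sqrt W\}$. If $R'<\sqrt W$, we amplify by the factor $\sqrt W/R'$ using Proposition 1. In either case, $O((\sqrt W/R')\log(W/\xi))$ calls give a unitary $U$ that encodes
$$a=(1+\varepsilon')\frac{D^{1/2}(z-z')}{2R'},\qquad|\varepsilon'|\le\frac{\xi}{4\sqrt W}.$$

Pad $a$ with zeros to a length $n'\le2n$ that is a power of two, and let $\chi_j\in\{\pm1\}^{n'}$ be the rows of the Hadamard matrix. Prepare $(|0\rangle U|0\rangle+|1\rangle|0\rangle)/\sqrt2$, apply Hadamard gates to the control qubit and the data register, and measure. The outcome with sign $\pm$, flag $0$ and index $j$ has probability $(\chi_j^\top a\pm1)^2/(4n')$. Set $Y=\pm\chi_j$ on this outcome, and $Y=0$ if the flag is nonzero. Then
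$$\mathbb E\,Y=\frac1{n'}\sum_j\chi_j\chi_j^\top a=a.$$

Drop the padding and let $Y'=2R'D^{-1/2}Y$. Since $\|z-z'\|_\infty\le2\sqrt W$, the mean of $Y'$ is within $\xi/2$ of $z-z'$ in the spectral norm. Block $i$ of $Y'$ has Euclidean norm at most $2R'\sqrt{n_i/w_i}$, so $\|Y'\|_\infty\le2R'\sqrt{2\rho}$.

The matrix Hoeffding inequality [27] states that an average of $K$ independent, centered, symmetric $n\times n$ matrices of norm at most $L$ has norm greater than $t$ with probability at most $2n\exp(-Kt^2/(8L^2))$. We apply it to $\operatorname{Arw}(Y'-\mathbb EY')$. It shows that averaging $O(\rho R'^2\xi^{-2}\log(n/\gamma))$ samples gives spectral error $\xi/2$. Multiplying by the cost of $U$ proves the bound on calls. The average is computed from the histogram of outcomes by one fast Hadamard transform. ∎

### 4.4 Final complexity and feasibility

*Proof of Theorem 2.* The radial map $v\mapsto v/\sqrt{1+\|v\|^2/W}$ is 1-Lipschitz for $\|\cdot\|$. If $\|v\|_\infty\le\eta$, it moves $v$ by at most $\eta^3/2\le h$ in the spectral norm.

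We argue by induction on $t$, assuming that the conclusions of Theorem 1 hold for all earlier steps. Then $\|z^t-z^{t'}\|\le2^{k+1}h$, so step 1 uses Lemma 3 with a valid bound. The vector $\bar z^t$ is a sum of at most $J$ estimates, one for each nonzero binary digit of $t$. If these succeed, then $\|\bar z^t-v^t\|_\infty\le h+h$, and Theorem 1 applies again. With $\gamma=1/(N\operatorname{poly}(n))$, all estimates succeed with high probability. Lemma 1 and the relation $(1-h)p^t\preceq p^{t+1}\preceq(1+h)p^t$ then show that the algorithm follows the path.

Each value of $k$ occurs at most $N/2^k$ times, so the bounds $R$ sum to at most $2hNJ$. The total number of calls is therefore
$$\widetilde O\big(\rho\sqrt W\,N\big)=\widetilde O\big(\rho W\log(\mu_0/\epsilon)\big).\tag{6}$$
The weights (3) have $\rho W\le4n$, which proves part 1.

For part 2, take $w_i=2$ and divide the blocks into $O(\log n)$ groups according to $\lfloor\log_2n_i\rfloor$. For each group $I$, use the state (5) formed from the restriction $v_I$ and the weight $W_I=2|I|$, and run step 1 separately. The same induction applies. Group $I$ costs $\widetilde O(\rho_I\sqrt{W_I}\,N)$ calls, and $\rho_I\sqrt{W_I}=O\big((\sum_{i\in I}n_i^2)^{1/2}\big)$. ∎

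The restricted states in part 2 may be more expensive to prepare than (5). The role of that part is to show that Theorem 4 is tight.

We next implement Newton calls. Put $G=T_p$, $\hat v=D^{1/2}v$ and $\hat e=D^{1/2}e$. We write the Newton system as
$$M(\hat v;\hat y)=g,\qquad |\hat y|\le\sqrt W,$$
with $M$ invertible, and let $\alpha$ be the normalization of a block encoding of $\hat M=[\,M,\ -g/\sqrt W\,]$.

Each block of $G^{\pm1}$ is a multiple of the identity plus a matrix of rank at most two. After $\widetilde O(n)$ QRAM updates, $G^{\pm1}$ can therefore be block-encoded in time $\widetilde O(1)$, with normalization proportional to its operator norm (compare [6, Lemma 2]). Products and linear combinations with the stored input then give a block encoding of $\hat M$ in either of the following forms. Neither needs a classical product with $A$ during the iterations.

*With a null-space basis.* Suppose that a basis $Z$ of $\ker A$ is stored. Let $M_1=\mu^{-1}AGD^{-1/2}$ and $M_2=Z^\top G^{-1}D^{1/2}$. The Newton system is
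$$M_1(\hat e+\hat v)=b/\mu,\qquad M_2(\hat e-\hat v)=Z^\top c/\mu.$$
Here $M=[M_1;M_2]$ and $\hat y$ is empty. Up to signs and scaling, $M^\top$ is the orthogonal-subspaces matrix used by inexact-feasible methods such as [6], taken at the pair $(p,\mu Dp^{-1})$. The vector $Z^\top c$ is computed once. Both right-hand sides have norm at most $2\sigma_{\max}(M)\sqrt W$, so appending the last column increases the normalization by only a constant factor.

*From $A$, $b$ and $c$ alone.* Let $X$ bound all $\|p^t\|_\infty$, and let $S$ bound $\|c\|_\infty$ and all $\|\mu_tD(p^t)^{-1}\|_\infty$. Let $\alpha_A$ be the normalization of $A$, let $\sigma\le\sigma_{\min}(A)$ be known, and write $\zeta_A\kappa_A=\alpha_A/\sigma$. With $B=AGD^{-1/2}$, $\omega=2S/(\mu\sigma)$ and $\hat y=-y/(\mu\omega)$, the Newton system is
$$\begin{bmatrix}I&\omega B^\top\\ \omega B&0\end{bmatrix}\begin{bmatrix}\hat v\\ \hat y\end{bmatrix}=\begin{bmatrix}\hat e-\mu^{-1}D^{-1/2}Gc\\ \omega(b-Ap)\end{bmatrix}.$$
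We have $|y|\le|c-s|/\sigma\le3S\sqrt r/\sigma$, so $|\hat y|\le\sqrt W$. The eigenvalues of $GD^{-1/2}$ are at least $\mu/S$, so each singular value $t$ of $\omega B$ is at least $2$. The eigenvalues of $M$ are among $1$ and $(1\pm\sqrt{1+4t^2})/2$, and hence $\sigma_{\min}(M)\ge1$. Finally, the bounds $|p|\le X\sqrt r$, $|b|\le2\alpha_AX\sqrt r$, $|Gc|\le XS\sqrt r$ and $XS\ge\mu$ give $\alpha=O(\omega\alpha_AX)$. In this form we may thus take
$$\zeta\kappa=O(\zeta_A\kappa_AXS/\epsilon).\tag{7}$$
In particular, the weights contribute no factor of $r$ to (7).

*Proof of Theorem 3.* The kernel of $\hat M$ is spanned by $(\hat v;\hat y;\sqrt W)$, and its nonzero singular values are at least $\sigma_{\min}(M)$. As in [22], we project the last basis vector onto this kernel. After flagging out the coordinates $\hat y$, we have encoded a positive multiple of (5) of norm at least $1/3$. By Proposition 1, a Newton call can therefore be implemented in time $\widetilde O(\zeta\kappa)$, with an error that is negligible even when summed over all calls. The remaining work is $\widetilde O(n)$ per iteration. So Algorithm 1 takes time $\widetilde O(n\zeta\kappa+n\sqrt r)$.

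We solve the last Newton system by iterative refinement, starting from zero. Let $d$ be the current error and $\Delta\ge|d|$ a known bound, initially $2\sqrt W$. We compute the residual $Md$ classically, in time $O(\mathrm{nnz}+n)$. The kernel of $[M,\,-Md/\Delta]$ is spanned by the unit vector $(a;a_0)$ proportional to $(d;\Delta)$, which has $a_0\ge1/\sqrt2$ and $|a|\le a_0$. We prepare this vector as above and estimate it to error $0.1$, in time $\widetilde O(n\zeta\kappa)$. This determines $d=\Delta a/a_0$ to within $\Delta/2$, so the error bound is halved.

After logarithmically many rounds, substituting the resulting $\bar v$ in (4) gives a pair within distance $\delta$ of the exact one, with $\|\bar v\|_\infty<1$. This pair lies in the interior of the cone, and $\bar x^\top\bar s=\mu_N(W-\|\bar v\|^2)\le4r\epsilon$. ∎

### 4.5 Lower bounds

We use a theorem of Nayak and Salzman [28]. To convey $B$ uniformly random bits with success probability $2/3$, Alice must send at least $(B-1)/2$ qubits, regardless of shared entanglement and of how much Bob sends to her. Let Alice hold the instance and answer the calls. Then any algorithm whose output determines $B$ freely chosen bits of the instance satisfies
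$$B=O(1+q\log n),\tag{8}$$
provided that the starting pair does not depend on those bits.

By comparing volumes, the unit ball of $\mathbb R^{n_i-1}$ contains a set $\mathcal C_i$ of $2^{n_i-1}$ points at pairwise distance at least $1/2$. We take $\mu_0=1$ throughout.

*Proof of Theorem 4, part 1.* Take $x^0=e$ and $c=s^0=De$, and constrain $x_i\in e_i+L_i$ for subspaces $L_i$. The problem separates over the blocks. At the last iterate, $x_i^\top s_i\le2\mu_Nw_i$. By weak duality, $x_{i0}$ is then within $1/6$ of its minimum.

First let each $L_i$ be either $\{0\}$ or $\mathbb Re_i$. Then $x_{i0}=1$ or $x_{i0}\le1/6$ respectively, so $p^N$ determines $r$ bits.

Next let $L_i=\mathbb R(-1;a_i)$ with $a_i\in\mathcal C_i$, so that $x_i=(1-\tau;\tau a_i)$. Since $\tau=1/2$ is feasible, the last iterate has $1/3\le\tau\le1$ and $\|x_i\|_\infty\le1$. Thus $\tilde p_i/(1-p_{i0})$ is within $0.01/0.32<1/4$ of $a_i$, and $p^N$ determines $n-r$ bits. As $\max\{r,n-r\}\ge n/2$, the claim follows from (8). ∎

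For equal weights we rescale the objective so that $D=I$. Order the blocks so that $n_1\ge\dots\ge n_r$, and let $H=1+\ln r$.

**Lemma 4.** Let $1\le k\le r$, $C=2000(k+H)$ and $K=\lfloor\sqrt{r/(12C)}\rfloor$. There is a family of instances with a common starting pair, indexed by $K\sum_{i\le k}(n_i-1)$ bits, such that any output that follows the standard path from $1$ to $1/12$ determines the index.

*Proof.* We may assume $K\ge1$. Then $r'=r-k-2K\ge r/2\ge6CK^2$.

*The instances.* Constrain $\tilde x_i=0$ for all $i>k$, and name the first coordinates of these blocks $f_1,\dots,f_K$, $f'_1,\dots,f'_K$ and $g_1,\dots,g_{r'}$. Choose $a_{ij}\in\mathcal C_i$ for $i\le k$ and $1\le j\le K$, and put $a_{i0}=0$. Let
$$\pi_j=C(2K+1-j),\qquad P^0=3CK,$$
and let $f_j^0\in(0,1)$ solve $1/f-1/(1-f)=P^0-\pi_j$. The right-hand side is at least $CK$, so $\sum_jf_j^0\le1/C$. The SOCP minimizes $-\sum_j\pi_jf_j$ subject to
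$$f_j+f_j'=1,\qquad \sum_jf_j+\sum_lg_l=\sum_jf_j^0+\frac{r'}{P^0},$$
$$x_{i0}=1,\qquad \tilde x_i=\frac12\sum_j(f_j-f_j^0)(a_{ij}-a_{i,j-1})\qquad(i\le k).$$

Write $s(f_j)$ for the first coordinate of $s$ in the block of $f_j$, and similarly for the other scalar variables. The condition $s-c\perp\ker A$ says exactly that all $s(g_l)$ have a common value $P$ and that
$$d_j:=s(f_j)-s(f_j')=P-\pi_j-\frac12\sum_{i\le k}\tilde s_i^\top(a_{ij}-a_{i,j-1}).\tag{9}$$
The point with $f_j=f_j^0$, $g_l=1/P^0$ and $x_i=e_i$ for $i\le k$, together with $s=x^{-1}$, is therefore central for $\mu=1$. It does not depend on the vectors $a_{ij}$.

*The iterates.* We show by induction that every iterate has an index $j^*$ such that
$$\sum_{j<j^*}f_j'+\sum_{j>j^*}f_j\le\frac{16H}C,\qquad \Big|\tilde x_i-\tfrac12\big(f'_{j^*}a_{i,j^*-1}+f_{j^*}a_{ij^*}\big)\Big|\le0.01\quad(i\le k).\tag{10}$$
The second inequality implies $|\tilde x_i|\le0.51$, that is, $\lambda_{\min}(x_i)\ge0.49$. Since $x^t\succeq x^{t-1}/2$, we may therefore assume that the current iterate has $\lambda_{\min}(x_i)\ge1/5$ for $i\le k$. This also holds at the start.

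It follows that $0\preceq s_i\preceq10e_i$, and so $|\tilde s_i|\le5$. The last term of (9) is thus at most $5k$ in absolute value. Consequently, $d_{j'}-d_j\ge C(j'-j)/2$ for $j<j'$.

Let $j^*$ minimize $|d_j|$. Then $d_j\ge C(j-j^*)/4$ for $j>j^*$, and $d_j\le-C(j^*-j)/4$ for $j<j^*$. On the other hand, $0\preceq s\preceq2x^{-1}$ gives
$$-2/f_j'\le d_j\le2/f_j.\tag{11}$$
So each term in the first inequality of (10) is at most $8/(C|j-j^*|)$, and summing proves that inequality. The second follows by telescoping the constraint on $\tilde x_i$, where the error is at most $(16H+1)/C<0.01$.

*The last iterate.* Every feasible point has
$$\sum_lg_l\ge r'/P^0-K\ge r'/(2P^0).$$
At the last iterate $Pg_l\le2\mu_N\le1/6$ for all $l$, so $P\le P^0/3=CK$. By (9), $d_j\le-C+5k\le-C/2$ for all $j$. By (11), every $f_j'$ is at most $4/C$.

*Decoding.* Fix $j$. The coordinate $f_j'$ starts above $0.99$ and ends below $0.01$. Consider the first output $p^t$ in which its reported value is at most $0.05$. By the step and readout conditions, the true value satisfies $0.02<f_j'<0.051$. Both $f_j$ and $f_j'$ then exceed $16H/C$, so (10) forces $j^*=j$. For every $i\le k$ we obtain
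$$|\tilde p_i^{\,t}-a_{ij}/2|\le0.051+0.01+0.01\,\|x_i\|_\infty<1/8.$$
Thus $a_{ij}$ is the point of $\mathcal C_i$ nearest to $2\tilde p_i^{\,t}$. ∎

*Proof of Theorem 4, part 2.* For every $k$ we claim that
$$\sqrt{\frac r{kH}}\ \sum_{i\le k}(n_i-1)=O(q\log n).$$
If $K\ge1$, this follows from Lemma 4, (8) and $k+H\le2kH$. If $K=0$, the square root is $O(1)$ and the claim follows from part 1.

The sum is at least $k(n_k-1)$, so $r(n_k-1)^2=O(Hq^2\log^2n)/k$. Summing over $k$ gives
$$r\sum_k(n_k-1)^2=O(H^2q^2\log^2n).$$
Part 1 also gives $r^2=O(q^2\log^2n)$. Together these yield $r\sum_kn_k^2=O(q^2\log^4n)$. ∎

### 4.6 Semidefinite blocks

**Theorem 5.** The bound of $\widetilde O(n\log(\mu_0/\epsilon))$ Newton calls holds, with suitable weights, for every product of Lorentz cones and real semidefinite cones of total dimension $n$. In particular, the standard central path of an SDP of order $d$ can be followed with $\widetilde O(d^2\log(\mu_0/\epsilon))$ Newton calls.

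*Proof.* On a block of order $d$, we use the product $X\circ Y=(XY+YX)/2$ and the scaling $T_PY=P^{1/2}YP^{1/2}$. We take the usual symmetric matrix units, scaled to form an orthonormal basis $\{B_k\}$ for $\operatorname{Tr}(XY)/d$. Then $|e|=1$ and $\sum_kB_k^2=n_iI$.

Set $\nu_i=d$ for such a block and $\nu_i=2$ for a Lorentz block. Let $\nu=\sum_i\nu_i$ and $w_i=\nu_i+\nu n_i/n$, so that $\rho W\le4n$. The proof of (6) used the specific form of the cone in three places.

*Claim 1.* Each eigenvalue now has weight $w_i/\nu_i\ge1$, and the same formula for the Jacobian holds [24]. The proof is unchanged.

*Claim 2.* Here $EY=FY+YF^\top$ and $E^\top Y=F^\top Y+YF$, where $F=P^{-1/2}\frac d{d\tau}P^{1/2}$. In an eigenbasis of $P$, and with $U=P^{-1/2}\dot PP^{-1/2}$,
$$F_{ab}=U_{ab}\,\frac{\sqrt{\lambda_b}}{\sqrt{\lambda_a}+\sqrt{\lambda_b}}.$$
So $F+F^\top=U$, and the Frobenius norm of $F$ is at most that of $U$. The claim follows, with the constant $2$.

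*The bound on $\|Y'\|_\infty$ in Lemma 3.* We multiply the coordinates of $a$ by independent random signs before sampling, and undo the signs in the estimate. Each $\chi_j$ is thereby replaced by a uniformly random sign vector. For random signs $\sigma_k$, the norm of $\sum_k\sigma_kB_k$ exceeds $t$ with probability at most $2d\exp(-t^2/(2n_i))$ [27]. By a union bound over $j$ and the blocks, with probability $1-\gamma$ every possible outcome has $\|Y'\|_\infty=O(R'\sqrt{\rho\log(n/\gamma)})$. Conditioning on such signs, the lemma holds with one more logarithmic factor. ∎

## 5 Quantum Support-Vector Machines

Consider $m$ examples $x^{(j)}\in\mathbb R^d$ with labels $y^{(j)}=\pm1$, where the bias is included as a constant feature. We represent the regularizer as in [4] and add surplus variables $\xi'$. The soft-margin SVM becomes
$$\begin{array}{ll}\min&2t+C\sum_j\xi_j\\ \text{s.t.}&y^{(j)}\,a^\top x^{(j)}+\xi_j-\xi_j'=1\quad(j\le m),\\ &(t+1;t;a)\in\mathcal L^{d+2},\quad \xi,\xi'\ge0.\end{array}$$
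This SOCP has one large cone and $2m$ half-lines. For $d=\Theta(m)$, this is the shape of cone for which the two bounds of Theorem 2 are furthest apart, although the hard instances of Lemma 4 are not themselves SVMs. With the dimension weights, training takes $\widetilde O(m+d)$ solver calls. Tomography in every iteration takes $\widetilde O((m+d)\sqrt m)$.

For this SOCP, the weights do not change the classifiers on the central path. Let $w_1$ be the weight of the large cone and $w'$ the common weight of the half-lines. The central point minimizes
$$2t+C\sum_j\xi_j-\frac{\mu w_1}2\ln\big(2t+1-|a|^2\big)-\mu w'\sum_j\ln(\xi_j\xi_j').$$
Minimizing over $t$ gives $2t+1-|a|^2=\mu w_1/2$. Up to a constant, what remains is
$$|a|^2+C\sum_j\xi_j-\mu w'\sum_j\ln(\xi_j\xi'_j),$$
which does not involve $w_1$. The weighted and standard paths therefore pass through the same classifiers, and after rescaling $\mu$ their primal points differ only in the auxiliary variable $t$.
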